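\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ts}{\Theta^*}
\newcommand{\Tb}{\bar\Theta_n}
\newcommand{\Th}{\hat\Theta_n}

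\title{Learning Exponential Family Distributions\\ from Finitely Many Moments of the Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimator of Shah, Shah and Wornell for a truncated exponential family uses one fact about the support: the mean of the natural statistic under the uniform distribution. Maximum likelihood uses every moment of that distribution. We determine what the first $m$ moments are worth. Let $R$ be the product of the norm bounds on the natural parameter and the natural statistic. With $k\ge2$ parameters, the best asymptotic efficiency that can be guaranteed is exactly $1-\varepsilon_m(R)^2$, where $\varepsilon_m(R)$ is the least relative error in approximating $e^s$ on $[-R,R]$ by a polynomial of degree less than $m$. For $m=1$ this equals $\sech^2R$, and the estimator of Shah, Shah and Wornell attains it. For every $m$ we give an estimator that attains it and has nearly minimax finite sample risk. The efficiency has a sharp threshold at $m=R$, with a window of width $R^{1/3}$. Below the threshold every estimator needs exponentially many samples, and we find the exponent. Above it, $\tilde O(Rk/\alpha^2)$ samples suffice for Kullback--Leibler error $\alpha^2$.
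\end{abstract}

\section{Introduction}

Let $\cX$ be a bounded set with uniform distribution $\cU$, and let $\Phi:\cX\to\Reals^k$. The \textit{truncated} exponential family with support $\cX$ and natural statistic $\Phi$ consists of the densities
\[
f(\bx;\Theta)=\frac{\exp\ip{\Theta}{\Phi(\bx)}}{Z(\Theta)},\qquad Z(\Theta)=\E_\cU\big[\exp\ip{\Theta}{\Phi}\big],
\]
taken with respect to $\cU$. The task is to recover the natural parameter $\Ts$ from independent samples $\bx^{(1)},\dots,\bx^{(n)}$ of $f(\cdot;\Ts)$. The maximum likelihood estimator (MLE) needs the partition function $Z$. Shah, Shah and Wornell \cite{SSW21} avoid it by minimizing
\begin{equation}\label{eq:ssw}
\frac1n\sum_{t=1}^n\exp\big(-\ip{\Theta}{\Phi(\bx^{(t)})-\E_\cU[\Phi]}\big).
\end{equation}
Their estimator is consistent and asymptotically normal. It is not asymptotically efficient, and their sample complexity contains a factor $e^{4R}$, where $R$ bounds the exponent in \eqref{eq:ssw}.

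The support enters \eqref{eq:ssw} only through the first moment $\E_\cU[\Phi]$. Knowing $Z$ is the same as knowing all the moments $\E_\cU[\Phi^{\otimes j}]$. The two estimators therefore lie at the two ends of a scale, and we study the rest of it. \emph{How well can $\Ts$ be learned from the first $m$ moments of the support, and how many moments remove the exponential dependence on $R$?}

\subsection{Contributions}

Suppose that $|\ip{\Theta}{\Phi(\bx)}|\le R$ for all admissible $\Theta$ and all $\bx$. Both questions are answered in terms of
\begin{equation}\label{eq:eta}
\varepsilon_m(R)=\min_{\deg q<m}\ \max_{|s|\le R}\big|1-q(s)e^{-s}\big|,\qquad \eta_m(R)=1-\varepsilon_m(R)^2 .
\end{equation}

\noindent{\bf 1. An Optimal Estimator: Exact Efficiency, Finite Sample Guarantees.}
We weight the terms of \eqref{eq:ssw} by a polynomial and move the center accordingly. The resulting estimator uses $m$ moments and has asymptotic efficiency at least $\eta_m(R)$. No estimator that uses $m$ moments can guarantee more (Theorem \ref{thm:eff}). In particular, \eqref{eq:ssw} is optimal for $m=1$, with worst-case efficiency exactly $\sech^2R$. In finite samples, the minimax Kullback--Leibler (KL) risk is $k/(n\,\eta_m(R))$, up to a factor $R$ and logarithms (Theorem \ref{thm:finite}). No eigenvalue or smoothness condition is needed.

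\medskip
\noindent{\bf 2. A Sharp Threshold at $m=R$.}
For large $R$, the efficiency rises from $0$ to $1$ within the window $m=R+O(R^{1/3})$ (Theorem \ref{thm:threshold}). If $m/R\to\vartheta\in(0,1)$, the optimal sample complexity carries the factor
\[
\exp\Big(2R\big[\sqrt{1-\vartheta}-\vartheta\artanh\sqrt{1-\vartheta}+o(1)\big]\Big).
\]
If $R\ge1$ and $m\ge R+3R^{1/3}$, the efficiency exceeds $0.9$ and our sample complexity is nearly linear in $Rk$.

\subsection{Related Works}

We group earlier methods by what they need to know about the support, and then list the sources of our tools.

\medskip
\noindent{\bf Exponential losses.}
The loss \eqref{eq:ssw} descends from interaction screening \cite{VMLC16}. The extended version \cite{SSW23} of \cite{SSW21} improves the rate from $n^{-1/4}$ to $n^{-1/2}$, treating $R$ as a constant. It also identifies \eqref{eq:ssw} as a case of the surrogate likelihood of Jeon and Lin \cite{JL06}, which allows an arbitrary reference density. Our loss is another such case. What we add is the choice of reference, a way to find it without an exponentially large pilot sample, and the proof that it is optimal.

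\medskip
\noindent{\bf Sampling and score-based methods.}
Monte Carlo maximum likelihood \cite{GT92} and noise-contrastive estimation \cite{GH12} approach full efficiency when one can draw enough reference samples. Algorithms for truncated statistics use a membership oracle \cite{DGTZ18}, or learn a truncation set of bounded complexity \cite{LMZ24}. Score matching \cite{H05} differentiates $\Phi$ and, under truncation, uses the boundary of $\cX$ \cite{LKW22}. Finite sample bounds for score matching with polynomial statistics appear in \cite{SJMVL26}. None of these methods can be run from a table of moments.

\medskip
\noindent{\bf Auxiliary moments.}
Reweighting a sample to match known population moments is a standard way to correct selection bias \cite{N03}, and \eqref{eq:ssw} is the dual problem of entropy balancing \cite{H12}. At one fixed distribution, the best variance obtainable from a list of moment conditions is given by Chamberlain's bound \cite{C87}. We know of no earlier evaluation of its worst case relative to the Cram\'er--Rao bound, and of no finite sample counterpart as $m$ and $R$ grow.

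\medskip
\noindent{\bf Moments of the data.}
Jayakumar et al.\ \cite{JSVLM26} learn Ising models from moments of the \emph{data}, of order proportional to the $\ell_1$ width. There the support is known and access to the samples is limited. Our setting is the reverse.

\medskip
\noindent{\bf Tools.}
Our variance bound is a matrix Kantorovich inequality \cite{MO90}. The first stage of our algorithm is the online Newton step \cite{HAK07}, analyzed under a Bernstein condition as in \cite{EK16} and with the self-concordance estimate of \cite{B10}. Lower bounds from the duality between approximation and moment matching go back to \cite{LNS99}; see also \cite{WY16}. The location of the threshold reflects a classical fact of weighted approximation \cite{MS85}: if $q$ has degree $N$, then $|q(x)|e^{-x}$ attains its maximum over $[0,\infty)$ in $[0,2N]$. Sharp degree bounds for the absolute error in approximating the exponential are given in \cite{AA22}. We need non-asymptotic bounds on the relative error, and prove them directly.

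\subsection{Useful notations and outline}

\noindent{\bf Notations.}
Matrix and tensor parameters are written as vectors in $\Reals^k$. The symbol $\E$ without a subscript refers to the true distribution, and $\Phi_t=\Phi(\bx^{(t)})$. The Fisher information $I(\Ts)$ is the covariance matrix of $\Phi$ under the true distribution. We write $D(\Theta)$ for the divergence $\mathrm{KL}(f(\cdot;\Ts)\,\|\,f(\cdot;\Theta))$, and $\|v\|_A^2=v^TAv$. The Bessel function of the first kind of order $j$ is $J_j$.

\medskip
\noindent{\bf Outline.}
Section \ref{sec:problem} sets up the problem, Section \ref{sec:alg} describes the estimator, and Section \ref{sec:main} states the results. Section \ref{sec:conc} discusses their scope. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

Fix a norm $\cR$ on $\Reals^k$, with dual norm $\cR^*$, and constants $r,d>0$. We choose coordinates in which $\|\cdot\|_\infty\le\cR\le\|\cdot\|_1$, so that also $\|\cdot\|_\infty\le\cR^*\le\|\cdot\|_1$. The entrywise and Schatten norms already satisfy this. By Auerbach's lemma, every norm does after a linear change of coordinates.

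\begin{assumption}[Bounded parameter]\label{as:1}
$\Ts$ lies in the interior of $\Lambda=\{\Theta:\cR(\Theta)\le r\}$.
\end{assumption}

\begin{assumption}[Bounded minimal statistic]\label{as:2}
$\cR^*(\Phi(\bx))\le d$ for all $\bx\in\cX$, and no nonzero linear function of $\Phi$ is $\cU$-almost surely constant.
\end{assumption}

We put $R=rd$. These are the norm bounds of \cite{SSW23}. They cover the slice-wise bounds of \cite{SSW21} with $R=\boldsymbol r^T\boldsymbol d$: take $\Phi$ to be centered, $\cR(\Theta)=\max_i\cR_i(\Theta^{(i)})/r_i$ and $r=1$. An \emph{instance} is a triple $(\cX,\Phi,\Ts)$ satisfying both assumptions. Its variables may be discrete, continuous or mixed.

\begin{definition}[Estimator of order $m$]
An estimator has order $m\ge1$ if, apart from $\cR$, $r$ and $d$, it depends only on $\Phi_1,\dots,\Phi_n$ and on the moments $\E_\cU[\Phi^{\otimes j}]$, $1\le j\le m$.
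\end{definition}

\noindent{\bf Goal.} Find the best asymptotic efficiency and the best finite sample risk that an estimator of order $m$ can guarantee over all instances.

\subsection{Examples}

\noindent{\bf Moments in closed form.}
For monomial or trigonometric statistics on a box, a product of $m$ statistics is integrated in the same way as a single one.

\medskip
\noindent{\bf Supports known only through moments.}
The set $\cX$ may be a reference population whose records are withheld but whose means and covariances are published, so that $m=2$. It may also be an unknown orthogonal array of strength $m$ in $\{\pm1\}^k$, with $\Phi(\bx)=\bx$. Its first $m$ moments are then those of the whole cube.

\section{Algorithm}\label{sec:alg}

\noindent{\bf The weight.}
Let $q$ attain the minimum in \eqref{eq:eta}. It depends only on $m$ and $R$, and can be computed by the Remez algorithm \cite{C66}. Write $\varepsilon=\varepsilon_m(R)$, $\eta=\eta_m(R)$ and $\omega(s)=q(s)e^{-s}$. The best constant is $q=\sech R$, so $0<\varepsilon\le\varepsilon_1(R)=\tanh R$. Therefore
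\begin{equation}\label{eq:omega}
0<1-\varepsilon\le\omega(s)\le1+\varepsilon\qquad\text{for }|s|\le R .
\end{equation}

\noindent{\bf The loss function and the estimator.}
\begin{definition}[The loss function]
For $\Theta_0\in\Lambda$, let
\[
\mu(\Theta_0)=\frac{\E_\cU[q(\ip{\Theta_0}{\Phi})\,\Phi]}{\E_\cU[q(\ip{\Theta_0}{\Phi})]},\qquad
\cL_n(\Theta;\Theta_0)=\frac1n\sum_{t=1}^nq(\ip{\Theta_0}{\Phi_t})\exp\big(-\ip{\Theta}{\Phi_t-\mu(\Theta_0)}\big).
\]
\end{definition}

Since $\deg q<m$, the first $m$ moments determine $\mu$. Since $q>0$ on $[-R,R]$, the loss is convex in $\Theta$. For every $\Theta_0$ its gradient at $\Ts$ has mean zero, because that mean is a multiple of $\E_\cU[q(\ip{\Theta_0}{\Phi})(\mu(\Theta_0)-\Phi)]$. The approximation error $\varepsilon$ thus affects only the variance. By contrast, substituting a polynomial for the exponential inside the likelihood would bias the estimate.

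The variance is small when $\Theta_0$ is close to $\Ts$. Finding such a $\Theta_0$ with \eqref{eq:ssw} could take exponentially many samples, so the first stage of Algorithm \ref{alg} lets the weight follow the iterate.

\medskip
\begin{algorithm}[H]
\caption{Estimation from $m$ moments}\label{alg}
Set $\Theta_1=0$, $A_0=r^{-2}\,\mathrm{Id}$ and $L=2+16R$\;
\For{$t=1,\dots,n$}{
$g_t\leftarrow\omega(\ip{\Theta_t}{\Phi_t})\,(\mu(\Theta_t)-\Phi_t)$ and $A_t\leftarrow A_{t-1}+g_tg_t^T/L$\;
$\Theta_{t+1}\leftarrow\argmin_{\Theta\in\Lambda}\|\Theta_t-A_t^{-1}g_t-\Theta\|_{A_t}$\;
}
$\Tb\leftarrow\frac1n\sum_{t=1}^n\Theta_t$\;
Return $\Th\in\argmin\big\{\cL_n(\Theta;\Tb):\Theta\in\Lambda,\ \cR(\Theta-\Tb)\le\log n/(d\sqrt n)\big\}$\;
\end{algorithm}
\medskip

For $m=1$, the vector $g_t$ is a positive multiple of a stochastic gradient of \eqref{eq:ssw}. As $m\to\infty$, it becomes a stochastic gradient of the negative log-likelihood. For other $m$ its mean need not be a gradient, but the first stage still converges.

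\begin{lemma}\label{lem:stage1}
For every instance and every $n$,
\[
\E[D(\Tb)]\le\frac{2k\,\big(1+L\log(1+nR)\big)}{\eta\, n}.
\]
\end{lemma}

Appendix \ref{app:stage1} proves this in two steps: (a) the mean of $\ip{g_t}{\Theta_t-\Ts}$ dominates both $D(\Theta_t)$ and its own second moment, and (b) the regret bound of the online Newton step then applies.

One evaluation of $\mu$ takes $O\big(k\binom{k+m}{m}\big)$ arithmetic operations, which is polynomial if either $k$ or $m$ is bounded. The algorithm makes $n+1$ evaluations and $n$ projections, and solves one further convex program.

\section{Analysis and Main results}\label{sec:main}

The results of this section hold for every norm $\cR$.

\medskip
\noindent{\bf 1. The Optimal Asymptotic Efficiency.}
We say that an estimator \emph{guarantees efficiency $\gamma$} if, at every instance, $\sqrt n(\Th-\Ts)$ converges in distribution to some $\mathcal N(0,V)$ with $V\preceq\gamma^{-1}I(\Ts)^{-1}$.

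\begin{theorem}\label{thm:eff}
Algorithm \ref{alg} has order $m$ and guarantees efficiency $\eta_m(R)$. If $k\ge2$, no estimator of order $m$ guarantees a larger efficiency. For $m=1$, the minimizer of \eqref{eq:ssw} over $\Lambda$ also guarantees the optimal value $\eta_1(R)=\sech^2R$.
\end{theorem}

The proof is in Appendix \ref{app:eff}. The guarantee follows from \eqref{eq:omega}. For the converse, we use the points where $\omega$ equioscillates to build supports with identical moments. A change of parameter can then be partly cancelled by a change of support.

For example, when $m=2$, equioscillation gives $q(s)\propto s+R+c$ with $c=2R/(e^{2R}-1)$. Hence $\eta_2(R)=4\rho/(1+\rho)^2$ with $\rho=ce^{1-c}$. At $R=1$, second moments raise the guaranteed efficiency from about $0.42$ to about $0.95$.

\medskip
\noindent{\bf 2. Finite Sample Guarantees.}
The same quantity controls the risk at finite $n$.

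\begin{theorem}\label{thm:finite}
Let $R\ge1$. At every instance, Algorithm \ref{alg} satisfies
\[
\E[D(\Th)]\le\frac{80\,Rk\log(1+nR)}{\eta_m(R)\,n}+\frac{\log^2n}{n}.
\]
If $k\ge2$, then for every estimator of order $m$ and every $n$ there is an instance at which
\[
\E[D(\Th)]\ge c_0\min\Big\{\frac{k}{\eta_m(R)\,n},\ \frac1{k^2R^2}\Big\},
\]
where $c_0>0$ is an absolute constant.
\end{theorem}

The proof is in Appendix \ref{app:finite}. The upper bound also controls the parameter error, because every $\Theta\in\Lambda$ satisfies
\begin{equation}\label{eq:param}
\|\Theta-\Ts\|^2_{I(\Ts)}\le(2+4R)\,D(\Theta)
\end{equation}
(see Appendix \ref{app:stage1}).

\medskip
\noindent{\bf 3. The Threshold.}
For $0\le N\le R$ put $b=\sqrt{1-N/R}$. For such $N$, and for $m\ge R$, define
\begin{align*}
\Psi(N,R)&=\int_N^R2\artanh\sqrt{1-t/R}\;dt=2Rb-2N\artanh b,\\
\Upsilon(m,R)&=\int_R^m\arcosh(t/R)\,dt=m\arcosh(m/R)-\sqrt{m^2-R^2}.
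\end{align*}
In particular $\Psi(0,R)=2R$. For $N>R$ we set $\Psi(N,R)=0$.

\begin{theorem}\label{thm:threshold}
\begin{enumerate}
\item[(a)] If $1\le m\le R+1$, then
\[
e^{-3}m^{-3/2}e^{-\Psi(m-1,R)}\le\eta_m(R)\le4e^{-\Psi(m-1,R)}.
\]
\item[(b)] If $m>R$, then $J_m(R)^2\le1-\eta_m(R)\le64\,e^{-2\Upsilon(m,R)}$.
\item[(c)] Let $R\to\infty$. Then $\eta_m(R)\to1$ if and only if $(m-R)/R^{1/3}\to+\infty$. If $(m-R)/R^{1/3}\to-\infty$, then $\eta_m(R)\to0$.
\item[(d)] If $R\ge1$ and $m\ge R+3R^{1/3}$, then $\eta_m(R)>0.9$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:threshold}. When $m/R>1$ is fixed, the two sides of (b) have the same exponential rate, by Debye's formula \cite[\S10.19]{DLMF}.

Since $\eta_m$ is nondecreasing in $m$, Theorems \ref{thm:finite} and \ref{thm:threshold} combine as follows. Let $k\ge2$, $R\ge1$ and $\alpha^2<c_0/(kR)^2$. The number of samples that estimators of order $m$ need for KL risk $\alpha^2$ is
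\[
\frac{k}{\alpha^2}\;e^{\Psi(m-1,R)},
\]
up to factors polynomial in $R$ and $\log(k/\alpha)$. Taking $m=1$ shows that, under our assumptions, no analysis of \eqref{eq:ssw} can avoid a factor $e^{2R}$.

\medskip
\noindent{\bf 4. Comparison with the MLE on the cube.}
The worst-case supports are specially constructed. However, a number of moments proportional to $R$ is needed even when the true distribution has independent spins.

\begin{proposition}\label{prop:cube}
Let $\cX=\{\pm1\}^k$, $\Phi(\bx)=\bx$ and $\Ts_k=0$. Let $N$ be a sum of independent Bernoulli variables with means $\tanh^2\Ts_i$, $i<k$. There is a smooth path of instances through this one, with parameters $\Ts+\tau e_k$ and constant moments up to order $m$, along which one observation of $\Phi$ has Fisher information $\Prob(N<m)$ at $\tau=0$.
\end{proposition}

The proof is in Appendix \ref{app:cube}. By the convolution theorem \cite[Theorem 8.8]{V98}, an estimator of order $m$ that is regular along this path has asymptotic variance at least $1/\Prob(N<m)$ for $\Theta_k$. The MLE has variance $1$. For example, take $\Ts_i=1$ for $i<k$, the $\ell_1$ norm, $r=k$ and $d=1$. Since $\tanh^21>1/2$, the ratio of the variances is exponential in $R$ for all $m\le R/2$.

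\section{Conclusion, Remarks, Limitations, Future Work}\label{sec:conc}

\noindent{\bf Conclusion.}
The loss \eqref{eq:ssw} and the MLE are joined by a sequence of estimators, each optimal for the moments it uses. The exponential cost of avoiding the partition function disappears at $R$ moments. It was asked in \cite{SSW21} whether a tractable estimator can be asymptotically efficient. Since $\varepsilon_m(R)>0$, no estimator of finite order is efficient at every instance when $k\ge2$. For fixed $R$, however, any efficiency below $1$ is reached at a fixed order, from polynomially many moments and with no sampling from the support.

\medskip
\noindent{\bf Centered statistics.}
In \cite{SSW21} the bound $d$ is imposed after centering. Theorem \ref{thm:eff} remains exact for instances with $\E_\cU[\Phi]=0$; see the end of Appendix \ref{app:eff}. The lower bound of Theorem \ref{thm:finite} uses uncentered statistics. Centering at most doubles $d$, so for $R\ge2$ that bound holds in the centered class with $R/2$ in place of $R$.

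\medskip
\noindent{\bf Raw samples.}
The lower bound of Theorem \ref{thm:finite} persists if the estimator is also given the function $\Phi$ and the points $\bx^{(t)}$ themselves; see the end of Appendix \ref{app:finite}.

\medskip
\noindent{\bf Limitations and Future Work.}
Our lower bounds concern information about the support. They do not restrict algorithms that can sample from it. We assume exact moments and exact arithmetic, and the optimal use of noisy moments is open. The two sides of Theorem \ref{thm:finite} differ by a factor $R$ and logarithms. We have not determined the optimal efficiency for $k=1$, or the limit of $\eta_m(R)$ inside the critical window.

\appendix
\section*{Appendix}

\noindent{\bf Organization.}
Appendix \ref{app:stage1} analyzes the first stage of the algorithm. Appendix \ref{app:hard} constructs the instances used in both lower bounds. Appendices \ref{app:eff}, \ref{app:finite} and \ref{app:threshold} prove the three theorems, and Appendix \ref{app:cube} treats the cube.

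\medskip
\noindent{\bf Additional Notations.}
Let $\rho_m(R)=(1-\varepsilon_m(R))/(1+\varepsilon_m(R))$. Then $\eta_m=4\rho_m/(1+\rho_m)^2$, so
\begin{equation}\label{eq:rho}
\rho_m(R)\le\eta_m(R)\le4\rho_m(R).
\end{equation}
By scaling and translation, $\rho_m(R)$ is the largest value of $\min F/\max F$ over positive functions $F(x)=p(x)e^{-x}$, $\deg p<m$, on any interval of length $2R$. If $p$ is optimal on $[-R_0,R_0]$ with $R_0\le R$, then using $p(sR_0/R)$ on $[-R,R]$ gives the second inequality in
\begin{equation}\label{eq:cont}
\rho_m(R)\le\rho_m(R_0)\le e^{2(R-R_0)}\rho_m(R).
\end{equation}
The first follows by restriction.

\section{The update direction and proof of Lemma \ref{lem:stage1}}\label{app:stage1}

Fix $\Theta\in\Lambda$, and put $\Delta=\Theta-\Ts$ and $\delta=\ip{\Delta}{\Phi}$, so that $|\delta|\le2R$. For a probability measure $\nu$ on $\cX$, let $K_\nu(u)=\log\E_\nu[e^{u\delta}]$. The second and third derivatives of $K_\nu$ are central moments of $\delta$ under a tilt of $\nu$. Hence $|K_\nu'''|\le4RK_\nu''$, and
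\begin{equation}\label{eq:sc}
K_\nu''(u)\ge e^{-4Ru}K_\nu''(0)\qquad(u\ge0).
\end{equation}
With $\chi(u)=e^u-1-u\ge0$, minimizing over $c$ gives
\begin{equation}\label{eq:var}
K_\nu(1)-K_\nu'(0)=\min_{c\in\Reals}\E_\nu[\chi(\delta-c)].
\end{equation}
When $\nu$ is the true distribution, the left side of \eqref{eq:var} is $D(\Theta)$, and $K_\nu''(0)=\|\Delta\|^2_{I(\Ts)}$. Since $\int_0^1(1-u)e^{-4Ru}du\ge1/(2+4R)$, Taylor's formula and \eqref{eq:sc} prove \eqref{eq:param}.

\begin{lemma}\label{lem:drift}
Let $g=\omega(\ip{\Theta}{\Phi})(\mu(\Theta)-\Phi)$. Then
\[
\E\ip{g}{\Delta}\ge(1-\varepsilon)D(\Theta)\qquad\text{and}\qquad\E\big[\ip{g}{\Delta}^2\big]\le L\,\E\ip{g}{\Delta}.
\]
\end{lemma}

\begin{proof}
Write $\omega$ for $\omega(\ip{\Theta}{\Phi})$ and let $W=\E[\omega]$. Let $\nu$ have density $\omega/W$ with respect to the true distribution, and put $K=K_\nu$. The measure $q(\ip{\Theta}{\Phi})\,d\cU$ is proportional to $e^\delta d\nu$, so $\ip{\Delta}{\mu(\Theta)}=K'(1)$. Therefore
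\[
\E\ip{g}{\Delta}=WM,\qquad\text{where }M=K'(1)-K'(0)\in[0,4R].
\]
Convexity of $K$ gives $M\ge K(1)-K'(0)$. Using \eqref{eq:var} twice, together with \eqref{eq:omega},
\[
WM\ge\min_c\E[\omega\,\chi(\delta-c)]\ge(1-\varepsilon)\min_c\E[\chi(\delta-c)]=(1-\varepsilon)D(\Theta).
\]
Integrating \eqref{eq:sc} gives $M\ge K''(0)/(1+4R)$. Since $\omega\le2$,
\[
\E\big[\ip{g}{\Delta}^2\big]\le2W\,\E_\nu\big[(\delta-K'(1))^2\big]=2W\big(K''(0)+M^2\big)\le2(1+8R)WM.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stage1}]
Let $\Delta_t=\Theta_t-\Ts$. The projection does not increase the $A_t$-distance to $\Ts$, so
\[
\|\Delta_{t+1}\|_{A_t}^2\le\|\Delta_t\|_{A_{t-1}}^2+\frac{\ip{g_t}{\Delta_t}^2}{L}-2\ip{g_t}{\Delta_t}+g_t^TA_t^{-1}g_t .
\]
The last term equals $L(1-\det A_{t-1}/\det A_t)$, which is at most $L\log(\det A_t/\det A_{t-1})$. The vector $\mu(\Theta_t)$ is an average of values of $\Phi$, so $\|g_t\|_\infty\le4d$. Bounding the determinant by the trace gives
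\[
\frac{\det A_n}{\det A_0}\le\Big(1+\frac{16nR^2}{L}\Big)^k\le(1+nR)^k.
\]
Also $\|\Delta_1\|^2_{A_0}\le k$. Sum over $t$ and take expectations. As $\Theta_t$ is independent of $\Phi_t$, Lemma \ref{lem:drift} yields
\[
(1-\varepsilon)\sum_{t=1}^n\E[D(\Theta_t)]\le\sum_{t=1}^n\E\ip{g_t}{\Delta_t}\le k+Lk\log(1+nR).
\]
The claim follows because $D$ is convex and $1-\varepsilon\ge\eta/2$.
\end{proof}

\section{Supports with identical moments}\label{app:hard}

Every finitely supported law $\nu$ on $\Reals^k$ is the law of a natural statistic under a uniform distribution. One may take a step function on $[0,1]$. One may also take $\Phi(y,u)=y$ on $\cX=\{(y,u):y\in\operatorname{supp}\nu,\ u\in S_y\}$, where $S_y\subset[0,1]$ has length $\nu(y)$. It is therefore enough to specify the law of $\Phi$ under $\cU$.

Let $k\ge2$ and $\kappa\in(0,1)$. Put $R_0=\kappa^2R$, and let $q_0,\varepsilon_0,\eta_0,\rho_0$ refer to $(m,R_0)$. The functions $s^le^{-s}$, $0\le l<m$, form a Haar system. By the alternation theorem \cite[Chapter 3]{C66}, there are points $s_0<\dots<s_m$ in $[-R_0,R_0]$ and alternating signs $\sigma_0,\dots,\sigma_m$ such that
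\[
1-q_0(s_j)e^{-s_j}=\varepsilon_0\sigma_j .
\]
Let $\pi$ be the probability vector with $\pi_j\propto\prod_{l\ne j}|s_j-s_l|^{-1}$. The numbers $\pi_j\sigma_j$ are proportional to the coefficients of the $m$th divided difference at these points. Hence
\begin{equation}\label{eq:match}
\sum_j\pi_j\sigma_js_j^l=0\qquad(0\le l<m).
\end{equation}
In particular $\sum_j\pi_j\sigma_jq_0(s_j)=0$. Substituting $q_0(s_j)=e^{s_j}(1-\varepsilon_0\sigma_j)$ gives
\begin{equation}\label{eq:bias}
\sum_j\pi_je^{s_j}\sigma_j=\varepsilon_0\sum_j\pi_je^{s_j}.
\end{equation}
Thus the sign $\sigma_j$ is uncorrelated with low powers of $s_j$ under $\pi$, but has mean $\varepsilon_0$ after tilting by $e^{s_j}$.

For $\beta,\theta\in\Reals^{k-1}$ we define an instance $(\beta,\theta)$. Under $\cU$, the triple $(j,i,\xi)$, with $0\le j\le m$, $1\le i\le k-1$ and $\xi=\pm1$, has probability
\[
\frac{\pi_j}{k-1}\cdot\frac{1-\sigma_j\xi\tanh\beta_i}{2}=\frac{\pi_j}{k-1}\cdot\frac{e^{-\sigma_j\beta_i\xi}}{2\cosh\beta_i}.
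\]
The statistic and the parameter are
\[
\Phi=\Big(\frac{s_j}{\kappa r},\ (1-\kappa)d\,\xi e_i\Big),\qquad\Ts=\Big(\kappa r,\ \frac{\theta}{(1-\kappa)d}\Big).
\]
The true distribution is then
\begin{equation}\label{eq:law}
P_{\beta,\theta}(j,i,\xi)\ \propto\ \frac{\pi_je^{s_j}}{\cosh\beta_i}\exp\big((\theta_i-\sigma_j\beta_i)\xi\big).
\end{equation}

\begin{lemma}\label{lem:hard}
If $\|\theta\|_1<(1-\kappa)^2R$, then $(\beta,\theta)$ satisfies Assumptions \ref{as:1} and \ref{as:2}. Its moments under $\cU$ up to order $m$ do not depend on $\beta$ or $\theta$.
\end{lemma}

\begin{proof}
We have $\|\Phi\|_1\le\kappa d+(1-\kappa)d=d$ and $\|\Ts\|_1<r$. The values of $\Phi$ affinely span $\Reals^k$, which gives minimality. The mean of a monomial in $\Phi$ can depend on $\beta$ only if the monomial is odd in $\xi$. If its total degree is at most $m$, its degree in $s_j$ is then less than $m$. The part of its mean that involves $\beta$ vanishes by \eqref{eq:match}.
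\end{proof}

On these instances, an estimator of order $m$ is therefore a function of the observed triples alone. Multiplying its last $k-1$ coordinates by $(1-\kappa)d$ gives an estimator $\hat\theta$ of $\theta$.

\section{Proof of Theorem \ref{thm:eff}}\label{app:eff}

\noindent{\bf Normality.}
Fix an instance. Minimality gives $I(\Ts)\succ0$, so Lemma \ref{lem:stage1} and \eqref{eq:param} give $\Tb-\Ts=O_P(\sqrt{\log n/n})$. Put
\[
\varphi=\Phi-\mu(\Ts),\qquad\omega=\omega(\ip{\Ts}{\Phi}),\qquad A=\E[\omega^2\varphi\varphi^T],\qquad B=\E[\omega\,\varphi\varphi^T],
\]
and $c=\exp\ip{\Ts}{\mu(\Ts)}$. Since $\E[\varphi\varphi^T]\succeq I(\Ts)$, we have $B\succ0$.

The gradient $\nabla_\Theta\cL_n(\Ts;\Theta_0)$ is an average of i.i.d.\ terms whose first two derivatives in $\Theta_0$ are bounded. As noted in Section \ref{sec:alg}, it has mean zero for every $\Theta_0$. Its derivative in $\Theta_0$ at $\Ts$ therefore also has mean zero, and is $O_P(n^{-1/2})$. Taylor expansion in $\Theta_0$ gives
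\[
\nabla_\Theta\cL_n(\Ts;\Tb)=-\frac cn\sum_{t=1}^n\omega_t\varphi_t+O_P\Big(\frac{\log n}{n}\Big),
\]
where $\omega_t\varphi_t$ are i.i.d.\ copies of the mean zero vector $\omega\varphi$. The Hessian of $\cL_n(\cdot;\Tb)$ converges in probability to $cB$, uniformly on shrinking neighborhoods of $\Ts$. With probability tending to one, this convex function thus has a unique minimizer over $\Reals^k$, which equals
\[
\Ts+B^{-1}\frac1n\sum_{t=1}^n\omega_t\varphi_t+o_P(n^{-1/2}).
\]
Its distance from $\Tb$ is $o_P(\log n/\sqrt n)$, and $\Ts$ is interior to $\Lambda$. So it equals $\Th$ with probability tending to one. For $m=1$ the loss is a constant multiple of \eqref{eq:ssw}, so it also equals the estimator of \cite{SSW21}. The limiting covariance is $V=B^{-1}AB^{-1}$.

\medskip
\noindent{\bf The variance bound.}
By \eqref{eq:omega} we have $(\omega-1)^2\le\varepsilon^2$, that is, $\omega^2\le2\omega-\eta$. With $H=\eta I(\Ts)$, this gives $A\preceq2B-H$. Hence
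\[
V\preceq2B^{-1}-B^{-1}HB^{-1}=H^{-1}-(B^{-1}-H^{-1})H(B^{-1}-H^{-1})\preceq H^{-1}.
\]

\noindent{\bf Optimality.}
We use the theorem of Le Cam and Bahadur (\cite{B64}, \cite[Theorem 8.9]{V98}) in the following form. Consider a model on a finite set, indexed by $\tau$ in an open interval, with smooth positive probabilities and Fisher information $\iota(\tau)>0$. If $\sqrt n(\hat\tau_n-\tau)\to\mathcal N(0,v(\tau))$ in distribution for every $\tau$, then $v(\tau)\ge1/\iota(\tau)$ for almost every $\tau$.

Take the instances of Appendix \ref{app:hard} with $\theta=\tau e_1$ and $\beta=\varepsilon_0\tau e_1$, for small $|\tau|$. By \eqref{eq:law}, the variables $j,i,\xi$ are independent at $\tau=0$, with $i$ and $\xi$ uniform. The score there is $\mathbf 1\{i=1\}\,\xi\,(1-\varepsilon_0\sigma_j)$. By \eqref{eq:bias},
\[
\iota(0)=\frac{1-2\varepsilon_0^2+\varepsilon_0^2}{k-1}=\frac{\eta_0}{k-1}.
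\]
Let $v^*(\tau)$ be the Cram\'er--Rao bound for $\theta_1$ when the support is known. It is the corresponding diagonal entry of the inverse covariance matrix of $(s_j,\xi e_i)$. Thus $v^*$ is continuous and $v^*(0)=k-1$.

Suppose that an estimator of order $m$ guarantees efficiency $\gamma$. By Lemma \ref{lem:hard}, $\hat\theta_1$ is an estimator of $\tau$ in this finite model, and it has $v(\tau)\le v^*(\tau)/\gamma$. Hence $\gamma\le v^*(\tau)\iota(\tau)$ for almost every small $\tau$. Letting $\tau\to0$ gives $\gamma\le\eta_m(\kappa^2R)$. Letting $\kappa\to1$ and using \eqref{eq:cont} gives $\gamma\le\eta_m(R)$. \qed

\medskip
\noindent{\bf Centered statistics.}
In these instances, $\E_\cU[\Phi]$ is independent of $\beta$ and its last $k-1$ coordinates are zero. Mix the law of $\Phi$ under $\cU$, with equal weights, with a point mass at $-\E_\cU[\Phi]$. The new statistic is centered, and Lemma \ref{lem:hard} still holds. The score vanishes on the new atom. Both $\iota(0)$ and $1/v^*(0)$ are multiplied by the true probability of the old atoms, so the conclusion is unchanged.

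\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\noindent{\bf Upper bound.}
For $R\ge1$ we have $1+L\log(1+nR)\le20R\log(1+nR)$. Lemma \ref{lem:stage1} then gives $\E[D(\Tb)]\le40Rk\log(1+nR)/(\eta n)$.

Condition on the samples and let $\zeta=\ip{\Th-\Tb}{\Phi}$. By construction, $|\zeta|\le\delta_n:=\log n/\sqrt n$. Write $\E_\Theta$ for expectation under $f(\cdot;\Theta)$. Hoeffding's lemma and Pinsker's inequality give
\[
D(\Th)-D(\Tb)=\log\E_{\Tb}[e^\zeta]-\E_{\Ts}[\zeta]\le\delta_n\sqrt{2D(\Tb)}+\frac{\delta_n^2}{2}\le D(\Tb)+\delta_n^2 .
\]
Taking expectations proves the bound.

\medskip
\noindent{\bf Lower bound.}
We apply Assouad's method to the instances of Appendix \ref{app:hard}, with $\kappa=1-1/(2R)$. Then $R-R_0\le1$, so \eqref{eq:rho} and \eqref{eq:cont} give $\rho_0\le e^2\eta$. Define $\tau>0$ by
\[
\tau^2=\min\Big\{\frac{k-1}{32\rho_0n},\ \frac1{16k^2R^2}\Big\},
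\]
and take $\beta=\theta\in\{\pm\tau\}^{k-1}$. Then $\tau\le1/8$ and $\|\theta\|_1<1/(4R)=(1-\kappa)^2R$, so Lemma \ref{lem:hard} applies.

By \eqref{eq:law}, the law of $(j,i)$ is the same for all these instances, and $i$ is uniform and independent of $j$. Given $(j,i)$, the sign $\xi$ has natural parameter $0$ if $\sigma_j=1$, and $2\theta_i$ if $\sigma_j=-1$. So only samples with $\sigma_j=-1$ carry information. By \eqref{eq:bias}, the odds of this event are $\rho_0\cosh2\tau\le2\rho_0$.

If two instances differ in one sign, the KL divergence between their single-sample laws is therefore at most
\[
\frac{2\rho_0}{k-1}\cdot4\tau\tanh2\tau\le\frac{16\rho_0\tau^2}{k-1}\le\frac1{2n}.
\]
By Pinsker's inequality, their $n$-sample laws are within total variation distance $1/2$. For uniformly random $\theta$, it follows that $\Prob(\hat\theta_i\theta_i\le0)\ge1/4$ for every $i$.

Under $f(\cdot;\Th)$, the conditional natural parameter of $\xi$ given $(j,i)$ differs from the true one by $\hat\theta_i-\theta_i$. If $\hat\theta_i\theta_i\le0$, this difference is at least $\tau$ in absolute value. The conditional KL divergence is then at least $\frac12\tau^2\sech^2(3\tau)\ge\tau^2/4$. By the chain rule,
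\[
D(\Th)\ge\frac{\tau^2}{4(k-1)}\sum_{i=1}^{k-1}\mathbf 1\{\hat\theta_i\theta_i\le0\}.
\]
The average risk is thus at least $\tau^2/16$, which proves the claim. \qed

\medskip
\noindent{\bf Raw samples.}
Realize each instance with the fixed statistic $\Phi(y,u)=y$, as in Appendix \ref{app:hard}, and choose the sets $S_y$ at random. Split $[0,1]$ into $Q$ equal cells, and view each cell as a circle. In each cell, let $S_y$ be an independent, uniformly rotated arc of relative length $\nu(y)$. Two of the $n$ samples share a cell with probability at most $n^2/Q$. Hence, after averaging over the arcs, the coordinates $u$ can be simulated by independent uniform variables, up to total variation distance $n^2/Q$. The function $D$ does not depend on the arcs. Taking $Q$ large gives the same lower bound, with a slightly smaller $c_0$.

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

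\subsection{Below the threshold}

Let $N=m-1\le R$. We work on $[0,2R]$ and bound $\rho_m(R)$ from both sides. Part (a) then follows from \eqref{eq:rho}.

\medskip
\noindent{\bf Upper bound.}
For $N=0$ we have $\rho_1(R)=e^{-2R}$. For $N\ge1$ we use the weighted Bernstein--Walsh argument of \cite{MS85}. Suppose that $\deg p\le N$ and $|p(x)|e^{-x}\le1$ on $[0,2R]$. Put $x(z)=N+N(z+z^{-1})/2$. The function
\[
p(x(z))\,z^{-N}e^{-N-N/z}
\]
is analytic on $|z|\ge1$, including at infinity. On $|z|=1$ we have $x(z)\in[0,2N]$, and the modulus of the function is $|p(x)|e^{-x}\le1$.

Choose $a\ge0$ with $x(e^a)=2R$. Then $R=N\cosh^2(a/2)$, so $\tanh(a/2)=\sqrt{1-N/R}$. The maximum principle at $z=e^a$ gives
\[
|p(2R)|e^{-2R}\le e^{-N(\sinh a-a)}=e^{-\Psi(N,R)}.
\]
Hence $\rho_m(R)\le e^{-\Psi(N,R)}$.

\medskip
\noindent{\bf Lower bound.}
Let $\mathrm{He}_j$ be the Hermite polynomials, defined by $\mathrm{He}_0=1$, $\mathrm{He}_1=y$ and $\mathrm{He}_{j+1}=y\,\mathrm{He}_j-j\,\mathrm{He}_{j-1}$. Put
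\[
F_j(x)=\frac{\mathrm{He}_j(\sqrt{2x})^2}{j!}\,e^{-x},\qquad F=\sum_{j=0}^NF_j .
\]
Then $F(x)e^x$ is a polynomial of degree $N$. Indritz's inequality \cite{I61} states that $F_j\le1$ on $[0,\infty)$, so $F\le m$.

Fix $x\in(0,2R]$ and let $y=\sqrt{2x}$. For $0\le t\le x/2$, put $\lambda(t)=\frac y2\big(1+\sqrt{1-2t/x}\big)$. This function is decreasing and satisfies $\lambda(t)=y-t/\lambda(t)$. The ratios $w_j=\mathrm{He}_j(y)/\mathrm{He}_{j-1}(y)$ satisfy $w_1=\lambda(0)$ and $w_{j+1}=y-j/w_j$. By induction, $w_j\ge\lambda(j-1)$ for $1\le j\le x/2$. Therefore
\[
\log\mathrm{He}_j(y)\ge\int_0^j\log\lambda(t)\,dt\qquad(0\le j\le x/2).
\]
For $j\le m$, Stirling's bound gives $\log j!\le\log(e\sqrt m)+\int_0^j\log t\,dt$. Also $\log(\lambda(t)^2/t)=2\artanh\sqrt{1-2t/x}$ and $x=\Psi(0,x/2)$. Combining these,
\[
F_j(x)\ge\frac{e^{-\Psi(j,x/2)}}{e\sqrt m}\qquad(0\le j\le\min\{N,x/2\}).
\]
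Take $j=\min\{N,\lfloor x/2\rfloor\}$. If $j=N$, then $\Psi(j,x/2)\le\Psi(N,R)$. Otherwise $\Psi(j,x/2)\le2(x/2-j)\le2$, because $\artanh b\ge b$. Thus $F\ge e^{-3}m^{-1/2}e^{-\Psi(N,R)}$ on $(0,2R]$, and by continuity at $0$. Hence $\rho_m(R)\ge e^{-3}m^{-3/2}e^{-\Psi(N,R)}$.

\subsection{Above the threshold}

We transfer the problem to the unit circle and use a Wiener--Hopf argument. For $|z|=1$, let $s=R(z+z^{-1})/2$. By the generating function of the Bessel functions,
\[
G(z):=z^{-m}e^{R(z-z^{-1})/2}=\sum_{j\in\mathbb Z}J_{m+j}(R)z^j,\qquad G(z)^2=\sum_{j\in\mathbb Z}J_{2m+j}(2R)z^j .
\]
On the circle, $|G|=1$ and $G(1/z)=1/G(z)$.

\begin{lemma}\label{lem:wh}
Let $u$ be a real continuous function on the circle with $u(z)=u(1/z)$. Then $u=1-p(s)e^{-s}$ for a real polynomial $p$ of degree less than $m$ if and only if the $j$th Fourier coefficient of $uG$ is $J_{m+j}(R)$ for every $j\ge0$.
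\end{lemma}

\begin{proof}
The condition says that $(1-u)G=(1-u)e^s\,z^{-m}e^{-R/z}$ has only negative frequencies. Multiplication by $e^{\pm R/z}$ preserves this property. So the condition holds exactly when $(1-u)e^s$ has only frequencies below $m$. By symmetry, this means that it is a cosine polynomial of degree less than $m$, that is, a polynomial in $s$ of degree less than $m$.
\end{proof}

\noindent{\bf Lower bound on $\varepsilon_m(R)$.}
Apply the lemma to $u=1-\omega(s)$, for which $|uG|\le\varepsilon_m(R)$. The Fej\'er kernel is nonnegative and has mean one. Integrating $z^{-l}uG$ against the kernel of order $l\ge1$ gives
\begin{equation}\label{eq:fejer}
\varepsilon_m(R)\ge\Big|\sum_{|j|<l}\Big(1-\frac{|j|}{l}\Big)J_{m+l+j}(R)\Big|.
\end{equation}
Integrating $uG$ itself gives $\varepsilon_m(R)\ge|J_m(R)|$, which is the first inequality in (b).

\medskip
\noindent{\bf Upper bound on $\varepsilon_m(R)$.}
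We show that $\varepsilon_m(R)\le8e^{-\Upsilon}$, where $\Upsilon=\Upsilon(m,R)$. This is trivial if $\Upsilon<1$, so assume $\Upsilon\ge1$. Put $a=\arcosh(m/R)$ and $S=R\sinh a$. Then
\[
\Upsilon=ma-S=R\int_0^at\sinh t\,dt\le a^2S/2 .
\]
Cauchy's formula for $G$ on $|z|=e^a$, with the bound $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, gives
\[
|J_{m+j}(R)|\le\frac{e^{-\Upsilon-ja}}{2\pi}\int_{-\pi}^\pi e^{-S(1-\cos t)}dt\le e^{-\Upsilon-ja}\min\{1,S^{-1/2}\}.
\]
Since $\sum_{j\ge0}e^{-ja}\le1+1/a$, we obtain
\[
\sum_{j\ge0}|J_{m+j}(R)|\le e^{-\Upsilon}\Big(1+\frac1{a\sqrt S}\Big)\le2e^{-\Upsilon}.
\]
As $\Upsilon(2m,2R)=2\Upsilon$, the same bound gives $\sum_{j\ge0}|J_{2m+j}(2R)|\le2e^{-2}<1/2$. By a Neumann series in $\ell_1$, the system
\[
h_i+\sum_{j\ge0}J_{2m+i+j}(2R)\,h_j=J_{m+i}(R)\qquad(i\ge0)
\]
has a real solution with $\sum_j|h_j|\le4e^{-\Upsilon}$.

Let $h(z)=\sum_{j\ge0}h_jz^j$ and $u(z)=h(z)/G(z)+h(1/z)G(z)$. On the circle, $u$ is real, continuous and symmetric, and $|u|\le8e^{-\Upsilon}$. The system says precisely that $uG=h(z)+h(1/z)G(z)^2$ has the coefficients required by Lemma \ref{lem:wh}. This proves (b).

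\subsection{The window}

We have $\artanh b\ge b$, and $\arcosh(1+t)\ge\sqrt t$ for $0\le t\le3$. Inserting these in the integrals that define $\Psi$ and $\Upsilon$ gives
\[
\Psi(N,R)\ge\frac{4(R-N)^{3/2}}{3\sqrt R}\quad(N\le R),\qquad\Upsilon(m,R)\ge\frac{2(m-R)^{3/2}}{3\sqrt R}\quad(R\le m\le4R).
\]
Since $\Upsilon$ increases with $m$, parts (a) and (b) now give both sufficient conditions in (c). They also give (d), because there $\Upsilon\ge2\sqrt3$, and $64e^{-4\sqrt3}<0.1$.

It remains to show that $\varepsilon_m(R)$ stays bounded away from zero when $m\le R+CR^{1/3}$ for a fixed $C>0$. By monotonicity in $m$, we may take $m=\lceil R+CR^{1/3}\rceil$. The transition formula \cite[\S10.19--10.20]{DLMF} states that
\[
j^{1/3}J_j(j-tj^{1/3})\to2^{1/3}\mathrm{Ai}(2^{1/3}t)\qquad(j\to\infty),
\]
uniformly for bounded $t$. The Airy function $\mathrm{Ai}$ is positive on $[0,\infty)$. Take $l=\lceil R^{1/3}\rceil$ in \eqref{eq:fejer}. For large $R$, every Bessel value in the sum is at least $cR^{-1/3}$, where $c>0$ depends only on $C$. The weights sum to $l$, so $\varepsilon_m(R)\ge c$. \qed

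\section{Proof of Proposition \ref{prop:cube}}\label{app:cube}

Under the true distribution the spins are independent. For each $i$, the functions $e^{-\Ts_ix_i}$ and $x_i$ are orthonormal, and
\[
1=\sech(\Ts_i)\,e^{-\Ts_ix_i}+\tanh(\Ts_i)\,x_i .
\]
Multiplying over $i<k$ gives $1=\sum_Sc_S\psi_S$, where $S$ ranges over the subsets of $\{1,\dots,k-1\}$ and
\[
\psi_S=\prod_{i\in S}x_i\prod_{i<k,\ i\notin S}e^{-\Ts_ix_i},\qquad c_S=\prod_{i\in S}\tanh\Ts_i\prod_{i<k,\ i\notin S}\sech\Ts_i .
\]
The functions $\psi_S$ are orthonormal. Let $a=\sum_{|S|\ge m}c_S\psi_S$. For small $|\tau|$, consider the instance with parameter $\Ts+\tau e_k$ in which $\Phi$ has the law $2^{-k}(1-\tau x_ka(\bx))$ under the uniform distribution on the support. Such an instance exists by the first paragraph of Appendix \ref{app:hard}.

A monomial of degree at most $m$ omits some variable indexed by $S\cup\{k\}$ whenever $|S|\ge m$. It is then orthogonal to $x_k\psi_S$ under the uniform distribution on the cube. So the moments up to order $m$ do not depend on $\tau$. The score at $\tau=0$ is $x_k(1-a)$, and its variance is
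\[
\E[(1-a)^2]=\sum_{|S|<m}c_S^2=\Prob(N<m).
\]
This proves the proposition. \qed

\end{document}
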